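# Similarities as features: Near-optimal Euclidean embeddings in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract** By the Johnson-Lindenstrauss lemma, $n$ points in the implicit space of a kernel can be described by $O(\varepsilon^{-2}\log n)$ explicit features that keep every distance to within a factor $1+\varepsilon$. Finding these features from kernel values usually involves a matrix factorization. If the similarity function is not a legal kernel, finding the best features involves a semidefinite program. We show that both tasks take nearly linear time. More generally, suppose we are given a system of $m\ge n$ upper and lower bounds on distances that can be met in a Euclidean space of some dimension. We give a randomized algorithm that meets all of them to within a factor $1+\varepsilon$, in dimension $O(\varepsilon^{-2}\log n)$, using $m(\varepsilon^{-1}\log m)^{O(1)}$ real-number operations. The bound does not depend on a condition number or on the spread of the distances. In particular, any $n$-point metric can be embedded with distortion within $1+\varepsilon$ of the best possible in time $\tilde O(n^2)$. If a $\tau$ fraction of the pairs may be exempted, then $\tilde O(n/\tau)$ time and black-box evaluations suffice. For $\tau$ below an absolute constant, $\Omega(n\min\{n,1/\tau\})$ evaluations are necessary even for a legal kernel. Our features are defined on the given points only, and the hidden exponents are large.

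## 1. Introduction

A kernel function describes the geometry of a data set without giving coordinates for it. Balcan, Blum and Vempala (2006) asked whether one can nevertheless carry out a random projection of that geometry, using the kernel only as a black box. Their construction evaluates the kernel on a sample, factors the resulting matrix to obtain coordinates, and then applies the lemma of Johnson and Lindenstrauss (1984). They also asked what can be guaranteed for similarity functions that are not legal kernels.

Our concern is the middle step. On $n$ points there are about $n^2$ kernel values to read and only $O(\varepsilon^{-2}n\log n)$ numbers to write. Yet the factorization takes $O(n^3)$ operations, or $O(n^\omega)$ with fast matrix multiplication, and it needs a complete positive semidefinite matrix. If some values are missing, or the given dissimilarities are not Euclidean, the best coordinates are instead the solution of a semidefinite program. Can one pass from pairwise values to the best low-dimensional features in about the time it takes to read the values?

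We show that one can, up to a factor $1+\varepsilon$ in the distances. Our main result (Theorem 1) applies to any feasible system of upper and lower bounds on pairwise distances, whether sparse or dense. With high probability it finds an approximate solution in dimension $O(\varepsilon^{-2}\log n)$, in time nearly linear in the size of the system. The error in each constraint is relative to that constraint's own length. Writing $\tilde O$ for bounds that hide polynomials in $1/\varepsilon$ and in logarithms, we obtain the following.

- A Johnson-Lindenstrauss embedding of $n$ points can be computed from their kernel matrix in time $\tilde O(n^2)$.
- For any $n$-point metric, a Euclidean embedding whose distortion is within $1+\varepsilon$ of optimal can be computed in time $\tilde O(n^2)$.
- The same distortion can be achieved on all but a $\tau$ fraction of the pairs with $\tilde O(n/\tau)$ time and evaluations.
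- Maximum variance unfolding, with upper bounds on the $m$ edges of a connected graph, can be solved to within $1+\varepsilon$ in time $\tilde O(m)$.

To see the difficulty, think of $n$ points around a circle, with neighbors at distance 1. Fast semidefinite solvers work with vectors of bounded length and make a small additive error. Here the vectors have length about $n$, so the error swamps the constraints between neighbors unless the accuracy is polynomially small in $n$. We could make the edge vectors the unknowns, but then small errors accumulate around the cycle.

We instead write the unknown mapping as $F(x)=\sum_i t_i(x)z_i$. The $t_i$ are fixed bump functions at many scales, and the $z_i$ are unknown vectors of length at most 1. Every mapping that obeys the upper bounds has this form, up to translation. Conversely, *no* choice of the $z_i$ violates an upper bound by more than a polylogarithmic factor. In these variables, inverse-polylogarithmic additive accuracy is enough.

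### 1.1. Relation to kernel approximation and semidefinite programming

For legal kernels there are several ways to avoid a full factorization. Nyström methods have a cost that depends on an effective dimension, which can be as large as $n$ (Musco and Musco, 2017). Krylov methods for applying a matrix square root depend on the spectrum (Chow and Saad, 2014). Multiplying the kernel matrix by a Gaussian matrix is fast, but preserves a reweighted inner product (Kpotufe and Sriperumbudur, 2020). For general similarity functions, Balcan and Blum (2006) give conditions for linear separability, whereas our guarantees concern distances.

Linial, London and Rabinovich (1995) observed that the least Euclidean distortion of a metric is given by a semidefinite program. The closest earlier result we know is that of Arora, Hazan and Kale (2005). They approximate this program in time about $n^3$, multiplied by a polynomial in $1/\varepsilon$ and in the spread of the distances.

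Sparse systems of distance constraints arise in matrix completion (Alfakih et al., 1999), sensor localization (So and Ye, 2007) and kernel learning (Weinberger et al., 2004; Sun et al., 2006). Solving them exactly in a fixed dimension is NP-hard (Saxe, 1979). Fast solvers for positive semidefinite programs (Allen-Zhu et al., 2016) allow many lower bounds on the matrix variable but only one upper bound. We know of no earlier nearly linear bound for general distance systems.

Both of our tools come from earlier work. The additive solver of Section 3 is known in substance (Arora and Kale, 2016; Steurer, 2010; Lee and Padmanabhan, 2020). The bump functions of Section 4 are a transposed form of the oblivious routings used to precondition minimum-cost flow (Sherman, 2017; Li, 2020; Andoni et al., 2020). Our version follows the construction of Rozhoň et al. (2022), and Fox (2024) treats arbitrary edge lengths in that setting. What we add is the use of such a preconditioner as a change of variables for a *Gram matrix*, together with a way to handle lower bounds at all scales. We prove both tools in the form we need.

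### 1.2. Interpretation

Balcan et al. argued that a kernel can be regarded as a way of specifying a small set of features. On a given data set, our results say that extracting those features costs little more, asymptotically, than evaluating the kernel. Positive semidefiniteness is not needed for this. For a general metric, the same running time yields features that are almost as faithful as those of any kernel.

### 1.3. Outline of this paper

Section 2 fixes the model. Section 3 treats additive error, and Section 4 changes variables to obtain relative error. Section 5 applies the result to black-box kernels and dissimilarities. Section 6 gives the lower bound, and Section 7 lists open problems.

## 2. Notation and definitions

Let $V$ be a set of $n\ge2$ points. A *dissimilarity* is a symmetric nonnegative function $\Delta$ on pairs of distinct points. It need not satisfy the triangle inequality. A mapping $F$ from $V$ to a Euclidean space has *distortion at most $c$* on a list $E$ of pairs if

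$$\Delta(x,y)\le\|F(x)-F(y)\|\le c\,\Delta(x,y)\qquad\text{for all }\{x,y\}\in E.$$

Let $c^*(E)$ be the least such $c\ge1$ over all mappings in all dimensions, and let $c^*$ be its value on the list of all pairs. For a metric, $c^*$ is finite. A kernel $K(x,y)=\phi(x)\cdot\phi(y)$ defines the dissimilarity $\Delta(x,y)^2=K(x,x)+K(y,y)-2K(x,y)$, for which $c^*=1$.

A *distance system* consists of upper bounds $\|F(x)-F(y)\|\le u_{xy}$ on some pairs, and lower bounds

$$Q_j(F):=\sum_{\{x,y\}}c_{j,xy}\|F(x)-F(y)\|^2\ge1,$$

each given as a list of terms with positive coefficients. A lower bound on one distance is the case of a single term. The *size* $m$ of the system is $n$, plus the number of upper bounds, plus the total number of terms. The system is *feasible* if it has a solution in some Euclidean space.

We charge unit cost for real arithmetic, square roots, exponentials and logarithms, for reading the binary exponent of a number, and for drawing a standard random variable or a sample. The notation $\tilde O(X)$ means $X\cdot(\varepsilon^{-1}\log(X/\delta))^{O(1)}$, where $\varepsilon,\delta\in(0,1/2)$ are the accuracy and failure parameters. In Section 3 the accuracy parameter is called $\eta$.

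A family $z=(z_1,\dots,z_N)$ of vectors is *bounded* if every $\|z_i\|\le1$. For a symmetric matrix $A$, put

$$A[z]=\sum_{i,j}A_{ij}\,z_i\cdot z_j,\qquad |A|_1=\sum_{i,j}|A_{ij}|,\qquad \langle A,B\rangle=\operatorname{tr}(AB).$$

A *density matrix* is a positive semidefinite matrix of trace 1. We use two standard facts.

**Fact 1** (Johnson and Lindenstrauss, 1984). *Given $M$ vectors, a suitably scaled Gaussian projection to dimension $O(\zeta^{-2}\log(M/\delta))$ preserves all their squared lengths to within a factor $1\pm\zeta$, with probability at least $1-\delta$.*

**Fact 2** (Matrix multiplicative weights; see Arora and Kale, 2016). *Let $N\ge2$, $T\ge\ln N$ and $\beta=L^{-1}\sqrt{(\ln N)/T}$. Let $M_1,\dots,M_T$ be any symmetric $N\times N$ matrices of operator norm at most $L$. Put $H_t=\beta\sum_{s<t}M_s$ and $P_t=e^{H_t}/\operatorname{tr}e^{H_t}$. Then every density matrix $P^*$ satisfies*

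$$\frac1T\sum_t\langle M_t,P_t-P^*\rangle\ge-2L\sqrt{\frac{\ln N}{T}}.$$

Indeed, the Golden-Thompson inequality gives $\ln\operatorname{tr}e^{H_{t+1}}\le\ln\operatorname{tr}e^{H_t}+\beta\langle M_t,P_t\rangle+\beta^2L^2$, while $\ln\operatorname{tr}e^{H_{T+1}}\ge\langle H_{T+1},P^*\rangle$. Since the bound holds for every sequence, $M_t$ may depend on $P_t$.

## 3. A simple case: additive error

We begin with a single quadratic form.

**Lemma 1.** *Let $W$ be a symmetric $N\times N$ matrix with $|W|_1\le1$, where $N$ and the number of nonzero entries are at most $m$. In time $\tilde O(m)$, with probability at least $1-\delta$, we can find a bounded family $z$ in dimension $(\eta^{-1}\log(m/\delta))^{O(1)}$ such that $W[z]\ge W[z^*]-\eta$ for every bounded family $z^*$.*

*Remark 1.* This is essentially the Max-Cut relaxation with additive error. The penalty and clipping argument below is of the kind used by Steurer (2010) and Lee and Padmanabhan (2020).

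**Proof.** We may assume $W\neq0$. Let $D_i=\sum_j|W_{ij}|$. Ignore indices with $D_i=0$, and scale $W$ up so that $\sum_iD_i=1$. Put $\hat W_{ij}=W_{ij}/\sqrt{D_iD_j}$, and add an index $0$ whose row and column are zero. Since

$$\sum_{i,j}|W_{ij}||a_i||a_j|\le\sum_iD_ia_i^2$$

for all real $a_i$, both $\hat W$ and its entrywise absolute value have operator norm at most 1.

Fix an optimal $z^*$. Define $P^*_{ij}=\sqrt{D_iD_j}\,z_i^*\cdot z_j^*$ for $i,j\ge1$, choose $P^*_{00}$ to make the trace 1, and set the other entries to zero. Then $P^*$ is a density matrix with $P^*_{ii}\le D_i$ for $i\ge1$ and $\langle\hat W,P^*\rangle=W[z^*]$.

We apply Fact 2 in dimension $N+1$, with

$$\kappa=3/\eta,\qquad L=1+\kappa,\qquad \zeta=\frac{\eta}{3L},\qquad T=\lceil36L^2\eta^{-2}\ln(N+1)\rceil.$$

In round $t$, write $P=P_t$. By a method described below, we compute vectors $s_0,\dots,s_N$ with $\sum_i\|s_i\|^2=1$ and

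$$|s_i\cdot s_j-P_{ij}|\le\zeta\sqrt{P_{ii}P_{jj}}\qquad\text{for all }i,j.\tag{1}$$

Let $I=\{i\ge1:\|s_i\|^2>D_i\}$, and let $\Pi$ be the diagonal projection onto $I$. We set $M_t=\hat W-\kappa\Pi$. The candidate solution of this round is the bounded family

$$z_i=\frac{s_i}{\max\{\sqrt{D_i},\|s_i\|\}}.$$

To analyze it, let $s_i'=\sqrt{D_i}\,z_i$ and $s_0'=s_0$, and put $e=\sum_{i\in I}(\|s_i\|^2-D_i)$. Then $\sum_i\|s_i-s_i'\|^2\le e$ and $\sum_i\|s_i'\|^2\le1$. Hence

$$W[z]=\hat W[s']\ge\hat W[s]-2\sqrt e\ge\hat W[s]-\kappa e-\frac1\kappa=M_t[s]+\kappa\sum_{i\in I}D_i-\frac1\kappa.$$

By (1) and the norm bound above, $M_t[s]\ge\langle M_t,P_t\rangle-L\zeta$. Also,

$$\kappa\sum_{i\in I}D_i\ge\kappa\langle\Pi,P^*\rangle=W[z^*]-\langle M_t,P^*\rangle.$$

Together these give

$$W[z]\ge W[z^*]+\langle M_t,P_t-P^*\rangle-2\eta/3.$$

By Fact 2, the middle term averages at least $-\eta/3$. So the best of the $T$ candidates is good enough.

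It remains to obtain (1). The matrix $H=H_t$ is a multiple of $\hat W$ plus a diagonal matrix, and its norm is at most $\Lambda=\sqrt{T\ln(N+1)}$. A Taylor polynomial $p$ of degree $O(\Lambda+\log(1/\zeta))$ approximates $e^{\lambda/2}$ on $[-\Lambda,\Lambda]$ with relative error $\zeta/100$. Draw a fresh Gaussian matrix $G$ with $O(\zeta^{-2}\log(mT/\delta))$ columns. Let the $s_i$ be the rows of $p(H)G$, scaled so that their squared lengths sum to 1.

Apply Fact 1 to the vectors $p(H)w$, where

$$w=e_i/\sqrt{P_{ii}}\pm e_j/\sqrt{P_{jj}}$$

and the $e_i$ are the standard basis vectors. The cases $i=j$ control the scaling factor. With probability at least $1-\delta/T$, every such $w$ therefore satisfies $\|\sum_lw_ls_l\|^2=(1\pm\zeta)\,w^{T}Pw$. Subtracting the estimates for the two signs gives (1). Finally, $p(H)G$ is computed by sparse matrix-vector products in time $\tilde O(m)$. □

Ordinary multiplicative weights extends this to many constraints.

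**Lemma 2.** *Let $A_1,\dots,A_M$ be symmetric $N\times N$ matrices with $|A_j|_1\le1$, where $M$, $N$ and the total number of nonzero entries are at most $m$. Suppose some bounded family $z^*$ has $A_j[z^*]\ge b_j$ for all $j$. Then in time $\tilde O(m)$, with probability at least $9/10$, we can find a bounded family $z$ in dimension $(\eta^{-1}\log m)^{O(1)}$ with $A_j[z]\ge b_j-\eta$ for all $j$.*

**Proof.** Every bounded family has $|A_j[z]|\le1$, so we may assume $|b_j|\le1$. We may also assume $M\ge2$. Apply Fact 2 to diagonal $M\times M$ matrices, with $L=2$ and $T=\lceil64\eta^{-2}\ln M\rceil$.

In round $t$, the diagonal of $P_t$ is a probability vector $p$. Apply Lemma 1 to $W=\sum_jp_jA_j$, with accuracy $\eta/2$ and failure probability $1/(10T)$. We obtain a bounded family $z^t$ with

$$\sum_jp_j\big(b_j-A_j[z^t]\big)\le\eta/2.$$

Let $M_t$ have diagonal entries $b_j-A_j[z^t]$. Fact 2 shows that for each $j$, the average of these entries over the rounds is at most $\eta$. The concatenation $z_i=T^{-1/2}(z_i^1,\dots,z_i^T)$ is the required family. □

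## 4. An improved mapping: relative error

Regard the upper bounds as the edges of a graph $G$ with lengths $u_{xy}$, and let $\rho$ be its shortest-path distance. A mapping obeys the upper bounds exactly when it is 1-Lipschitz with respect to $\rho$. Our goal is to describe all such mappings by bounded families.

We first need a soft clustering at one scale. It uses the random shifts of Miller, Peng and Xu (2013).

**Lemma 3.** *There are numbers $J,R\geq 2$, both $O(\log n)$, with the following property. Let $H$ be a graph with at most $n$ nodes and positive edge lengths, and let $r>0$. In time nearly linear in the size of $H$, with probability at least $1-1/(10n^3)$, we can assign to each node $x$ a probability distribution $\mu(x)$ on at most $J$ nodes, all within distance $(R-1)r$ of $x$, so that*

$$\|\mu(x)-\mu(y)\|_1\le4J\operatorname{dist}_H(x,y)/r\qquad\text{for all }x,y.$$

**Proof.** Give each node $p$ an independent exponential variable $X_p$ of mean $r$. Assign $x$ to the center $p(x)$ that maximizes $X_p-\operatorname{dist}_H(p,x)$. Let $w(x)$ be the smaller of $r$ and the distance from $x$ to the nearest node with a different center. Two runs of Dijkstra's algorithm compute these quantities.

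The vectors $w(x)e_{p(x)}$ and $w(y)e_{p(y)}$ differ by at most $2\operatorname{dist}_H(x,y)$ in $\ell_1$ norm. If the centers agree, this holds because $|w(x)-w(y)|\le\operatorname{dist}_H(x,y)$. If they differ, both weights are at most $\operatorname{dist}_H(x,y)$.

Fix $x$ and $p$, and condition on all variables except $X_p$. By memorylessness, the probability that $p$ wins at $x$ with a lead of at least $2r$ is at least $e^{-2}$ times the probability that it wins. Such a lead forces $w(x)=r$. Summing over $p$ gives $\Pr[w(x)=r]\ge e^{-2}$.

Repeat the experiment $J$ times, and let $g(x)$ be the sum of the $J$ vectors $w(x)e_{p(x)}$. For suitable $J,R=O(\log n)$, with the stated probability, every $x$ has $\|g(x)\|_1\ge r$ and every exponential variable is at most $(R-1)r$. Since $p(x)$ scores at least as well as $x$ itself, it then lies within distance $(R-1)r$ of $x$. Put $\mu(x)=g(x)/\|g(x)\|_1$. We have

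$$\|\mu(x)-\mu(y)\|_1\le\frac{2\|g(x)-g(y)\|_1}{\|g(x)\|_1}\le\frac{4J\operatorname{dist}_H(x,y)}r.\qquad\square$$

We now combine the scales. For a mapping $t:V\to\mathbb R^N$ and a family $z$, write

$$F_z(x)=\sum_it_i(x)z_i.$$

**Lemma 4.** *Let $G$ be a connected simple graph on $V$ with positive lengths and at most $m$ edges, where $m\ge n$. In time $\tilde O(m)$, with probability at least $9/10$, we can build a representation of a mapping $t:V\to\mathbb R^N$, with $N=\tilde O(m)$, that has the following properties for a known $\alpha=O(\log^3n)$.*

*(a) Every 1-Lipschitz mapping from $(V,\rho)$ to a Euclidean space is a translate of $F_z$ for some bounded family $z$.*

*(b) $\rho(x,y)\le\|t(x)-t(y)\|_1\le\alpha\rho(x,y)$ for all $x,y$.*

*(c) For any family $z$ in $\mathbb R^d$, all values of $F_z$ can be computed in time $d\cdot\tilde O(m)$.*

*(d) Given an integer $h\ge1$ and a pair $x,y$, we can compute in time $h(\log m)^{O(1)}$ a vector $a_{xy}$ obtained by setting to zero all but at most $2J^2h$ coordinates of $t(x)-t(y)$. The discarded part has $\ell_1$ norm at most $n\alpha2^{-h}\rho(x,y)$.*

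**Proof.** For each integer $k$, call the connected components of the edges of length at most $2^k/n$ the *$k$-blocks*. Represent each block by its lowest-numbered point. Call an edge *$k$-live* if its length lies in $(2^k/n,2^k]$. Each edge is live for at most $1+\log_2n$ values of $k$.

Let $H_k$ be the graph whose nodes are the $k$-blocks touched by $k$-live edges, joined by those edges. Fewer than $n^3$ of these graphs are nonempty, and their total size is $O(m\log n)$. Apply Lemma 3 to each with $r=2^k$. All applications succeed with probability at least $9/10$.

Let $\mu_k(x)$ be the distribution assigned to the block of $x$, viewed as a distribution on representatives. If no $k$-live edge touches that block, let $\mu_k(x)$ be the point mass at its representative. A shortest path in $H_k$ lifts to $G$ after inserting fewer than $n$ edges of length at most $2^k/n$. So $\mu_k(x)$ is supported within $\rho$-distance $R2^k$ of $x$. Moreover, for every edge $\{x,y\}$,

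$$\|\mu_k(x)-\mu_k(y)\|_1\le4Ju_{xy}/2^k.\tag{2}$$

For live edges this is Lemma 3. For shorter edges the left side is zero, and for longer edges it is at most 2.

The coordinates of $t$ are indexed by triples $(k,p,q)$, where $p\ne q$ are points of $V$:

$$t_{k,p,q}(x)=3R\,2^k\,\mu_k(x)(p)\,\mu_{k+1}(x)(q).$$

We keep only coordinates that are nonzero for some $x$. Write $t_k(x)$ for the part of $t(x)$ at scale $k$. It depends only on the $k$-block of $x$, has at most $J^2$ nonzero entries, and has $\ell_1$ norm at most $3R2^k$.

*Proof of (a).* Let $v$ be 1-Lipschitz. Every retained triple has $\rho(p,q)\le3R2^k$, so the family

$$z_{k,p,q}=\frac{v(p)-v(q)}{3R2^k}$$

is bounded. The omitted terms with $p=q$ would contribute zero, and therefore

$$F_z(x)=\sum_k\Big(\mathbb E_{p\sim\mu_k(x)}v(p)-\mathbb E_{q\sim\mu_{k+1}(x)}v(q)\Big).$$

For small $k$, $\mu_k(x)$ is the point mass at $x$. For large $k$, it is the point mass at the representative $x_0$ of $V$. The sum telescopes to $v(x)-v(x_0)$.

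*Proof of (b).* The lower bound follows by applying (a) to $v=\rho(\cdot,y)$. For the upper bound it suffices to consider an edge $\{x,y\}$, say of length $u$. Scales with $2^k\le u$ contribute at most $\sum 6R2^k\le12Ru$. Scales with $2^k\ge nu$ contribute nothing, because $x$ and $y$ share a block. By (2), each remaining scale contributes at most

$$3R2^k\left(\frac{4Ju}{2^k}+\frac{4Ju}{2^{k+1}}\right)=18RJu.$$

Thus we may take $\alpha=12R+18RJ(1+\log_2n)$.

*Proof of (c).* Suppose a $k$-block is touched by no $k$-live or $(k+1)$-live edge. Then it is also a $(k+1)$-block, and $\mu_k$ and $\mu_{k+1}$ are the same point mass on it. So $t_k$ vanishes there. This leaves $O(m\log n)$ pairs of a scale and a block, for which we store $t_k$ explicitly. In particular $N=O(m\log^3n)$.

Every block is a node of the merge tree produced by Kruskal's algorithm. With jump pointers in this tree, we can find the $k$-block of a point, or the edge length at which two points merge, in time $O(\log n)$. This lets us build all the $H_k$ and the stored vectors in time $\tilde O(m)$. To evaluate $F_z$, add the contribution of each stored pair to the tree node of its block, and then sum from the root down to the leaves.

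*Proof of (d).* Let $k^*$ be the largest scale at which $x$ and $y$ lie in different blocks. Then $\rho(x,y)>2^{k^*}/n$, and $t_k(x)=t_k(y)$ for $k>k^*$. Keep the $h$ scales with $k^*-h<k\le k^*$. The lower scales have total norm at most

$$12R\,2^{k^*-h}\le n\alpha2^{-h}\rho(x,y).\qquad\square$$

One obstacle remains. A lower bound may be far smaller than the distance allowed by $\rho$, and then its matrix in the new variables is too large for Lemma 2. However, the vectors $a_{xy}$ are sparse, so a large $\ell_1$ norm implies a large Euclidean norm. We can therefore meet all such lower bounds at once by appending a small multiple of $t$ itself.

**Theorem 1.** *There is a randomized algorithm that, given a distance system of size $m$ on $n$ points and $\varepsilon,\delta\in(0,1/2)$, runs in time*

$$m\,(\varepsilon^{-1}\log m)^{O(1)}\log(1/\delta)$$

*and either reports failure or outputs $F:V\to\mathbb R^d$, with $d=O(\varepsilon^{-2}\log n)$, such that every upper bound holds and $Q_j(F)\ge1-\varepsilon$ for every $j$. If the system is feasible, failure is reported with probability at most $\delta$.*

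**Proof.** A candidate can be checked in time $O(md)$. It is therefore enough to give a procedure that succeeds with probability $1/2$ on feasible systems, and to repeat it under a time limit.

*Preliminary reductions.* Merge points joined by edges of length zero, and keep only the shortest of any parallel edges. If one point remains, the problem is trivial. If $G$ is disconnected, set aside each lower bound that has a term joining two components. These can be met at the end by spacing the components far apart along one extra coordinate. The other constraints are unaffected by translating components, so we may connect the components in a tree pattern with edges of length 1. We can now apply Lemma 4.

*Parameters.* Put

$$\xi=\varepsilon/20,\qquad\sigma=2J^2h,\qquad\theta=n\alpha2^{-h},\qquad B=\alpha\sqrt\sigma/\xi,$$

and choose $h=O(\log(n/\varepsilon))$ so that $2\theta B\le\xi$. In particular, $\theta\le\xi/2$. Compute $a_{xy}$ for every pair that occurs in the system. By Lemma 4,

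$$\rho(x,y)/2\le\|a_{xy}\|_1\le\alpha\rho(x,y).$$

Write $a_{xy}(z)=\sum_i(a_{xy})_iz_i$, and define

$$\tilde Q_j(z)=\sum c_{j,xy}\|a_{xy}(z)\|^2,\qquad B_j^2=\sum c_{j,xy}\|a_{xy}\|_1^2.$$

For every bounded family $z$, part (d) and the triangle inequality give

$$\Big|\|F_z(x)-F_z(y)\|-\|a_{xy}(z)\|\Big|\le\theta\rho(x,y),\qquad \Big|\sqrt{Q_j(F_z)}-\sqrt{\tilde Q_j(z)}\Big|\le2\theta B_j.\tag{3}$$

Call lower bound $j$ *loose* if $B_j\ge B$.

*The additive system.* Consider the following constraints on a bounded family:

$$\frac{\|a_{xy}(z)\|^2}{u_{xy}^2}\le(1+\xi)^2\quad\text{for each edge},\qquad \tilde Q_j(z)\ge(1-\xi)^2\quad\text{for each }j\text{ that is not loose}.\tag{4}$$

A solution of the original system is 1-Lipschitz. By Lemma 4(a) and (3), it yields a solution of (4).

The matrix of an edge constraint is $a_{xy}a_{xy}^T/u_{xy}^2$, whose entries have total absolute value at most $\alpha^2\le B^2$. For a lower bound in (4), the corresponding total is at most $B_j^2<B^2$. Together the matrices have at most $m\sigma^2$ nonzero entries. Divide by $B^2$, negate the edge constraints, and apply Lemma 2 with $\eta=\xi/B^2$. Since $1/\eta=(\varepsilon^{-1}\log n)^{O(1)}$, this takes time $\tilde O(m)$.

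The resulting bounded family $z$ violates (4) by at most $\xi$. By (3),

$$\|F_z(x)-F_z(y)\|\le(1+3\xi)u_{xy}$$

on every edge, and $\sqrt{Q_j(F_z)}\ge1-4\xi$ for every $j$ that is not loose.

*The loose bounds.* Let $z_i'=z_i\oplus(\xi/\alpha)e_i$, so that $F_{z'}=F_z\oplus(\xi/\alpha)t$. By Lemma 4(b), each edge now has length at most $(1+4\xi)u_{xy}$. No $Q_j$ has decreased. Since $a_{xy}$ consists of at most $\sigma$ coordinates of $t(x)-t(y)$,

$$\|t(x)-t(y)\|^2\ge\|a_{xy}\|^2\ge\|a_{xy}\|_1^2/\sigma.$$

Every loose $j$ therefore satisfies

$$Q_j(F_{z'})\ge\frac{\xi^2B_j^2}{\alpha^2\sigma}\ge1.$$

*Reducing the dimension.* By Fact 1, with probability at least $9/10$, a Gaussian projection to dimension $O(\xi^{-2}\log n)$ preserves all distances among the $n$ points $F_{z'}(x)$ to within a factor $1\pm\xi$. By linearity we can project the $z_i'$ first and then use Lemma 4(c). Each $z_i'$ has only $(\varepsilon^{-1}\log m)^{O(1)}$ nonzero coordinates, so this takes time $\tilde O(m)$.

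Finally, divide the mapping by $(1+4\xi)(1+\xi)$. All upper bounds now hold, and for every $j$,

$$\sqrt{Q_j(F)}\ge\frac{(1-4\xi)(1-\xi)}{(1+4\xi)(1+\xi)}\ge1-10\xi.$$

Hence $Q_j(F)\ge1-\varepsilon$. The three randomized steps all succeed with probability at least $7/10$. □

## 5. Features from a black box

We now return to kernels and dissimilarities.

**Corollary 1.** *Let $\Delta$ be given on a list $E$ of pairs with $c^*(E)<\infty$. In time $\tilde O(n+|E|)$, with probability at least $1-\delta$, we can compute a mapping into dimension $O(\varepsilon^{-2}\log n)$ with distortion at most $(1+\varepsilon)c^*(E)$ on $E$. In particular, time $\tilde O(n^2)$ suffices for distortion $(1+\varepsilon)c^*$ on all pairs of any metric, and for distortion $1+\varepsilon$ on all pairs under any kernel.*

**Proof.** If all the given values are zero, use a constant mapping. Otherwise, we first locate $c^*(E)$ to within a polynomial factor. Let $\rho$ be the shortest-path distance in $E$ with lengths $\Delta$. Let $c_0$ be the maximum of $\Delta(x,y)/\rho(x,y)$ over listed pairs with $\Delta(x,y)>0$.

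A mapping of distortion $c$ is $c$-Lipschitz for $\rho$, so $c^*(E)\ge c_0$. On each component, the mapping $x\mapsto c_0(\rho(x,p))_p$ shows that $c^*(E)\le\sqrt n\,c_0$. Also, $\rho(x,y)$ is within a factor $n$ of the edge length at which $x$ and $y$ merge in Kruskal's algorithm. So in nearly linear time we obtain an interval that contains $c^*(E)$ and whose endpoints have ratio $n^{O(1)}$.

Cover this interval by a geometric grid of ratio $1+\varepsilon/3$. For each of its $O(\varepsilon^{-1}\log n)$ values $c$, run Theorem 1 with accuracy $\varepsilon/3$, upper bounds $c\Delta(x,y)$, and lower bounds $\Delta(x,y)$ wherever these are positive. Take the smallest $c$ that succeeds, and multiply its mapping by $(1-\varepsilon/3)^{-1/2}$. With probability at least $1-\delta$, this $c$ is at most $(1+\varepsilon/3)c^*(E)$, which gives the claim. □

Since the output has few parameters, a mapping that fits a random sample of pairs must fit most other pairs. Srebro, Alon and Jaakkola (2004) used the same principle for low-rank matrices. Corollary 1 lets us do the fitting in time nearly linear in the sample.

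**Theorem 2.** *Suppose we have black-box access to a dissimilarity with $c^*<\infty$, and can sample from a distribution $\pi$ on pairs. For $\tau\in(0,1/2)$, let*

$$s=O\!\left(\frac1\tau\left[\frac{n\log n}{\varepsilon^2}\log\frac1\tau+\log\frac1\delta\right]\right).$$

*Using $s$ evaluations and time $\tilde O(s)$, we can compute $F:V\to\mathbb R^d$ with $d=O(\varepsilon^{-2}\log n)$ such that, with probability at least $1-\delta$,*

$$\Pr_{\{x,y\}\sim\pi}\Big[\Delta(x,y)\le\|F(x)-F(y)\|\le(1+\varepsilon)c^*\Delta(x,y)\Big]\ge1-\tau.$$

**Proof.** Draw a list $E$ of $s$ pairs and apply Corollary 1. Since $c^*(E)\le c^*$, with probability at least $1-\delta/2$ the output satisfies the displayed inequalities on every sampled pair.

Encode a pair by $(e_x-e_y,\Delta(x,y))$. After squaring, the condition consists of two polynomial inequalities of degree at most 4 in this encoding and the $nd$ entries of $F$. Classes defined by a bounded number of bounded-degree inequalities with $k$ real parameters have VC dimension $O(k)$ (Goldberg and Jerrum, 1995). Our class therefore has VC dimension $O(nd)$.

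For a class of VC dimension $k$, a sample of size $O(\tau^{-1}[k\log(1/\tau)+\log(1/\delta)])$ ensures, with probability at least $1-\delta/2$, that every consistent hypothesis has error at most $\tau$ (Blumer et al., 1989). □

### 5.1. A few extensions

*Margins.* Let $K$ be a kernel with $K(x,x)=1$, and let $0<\gamma\le1$. Add the origin of the $\phi$-space as a point, apply Corollary 1 with $\varepsilon=\gamma^2/12$, and translate so that the origin maps to zero. Polarization gives $|F(x)\cdot F(y)-K(x,y)|\le6\varepsilon$ for all $x,y$.

Suppose a labeling $\ell$ is separable through the origin with margin $\gamma$ under $K$. Then every convex combination of the vectors $\ell(x)\phi(x)$ has length at least $\gamma$. Every convex combination of the $\ell(x)F(x)$ thus has squared length at least $\gamma^2-6\varepsilon=\gamma^2/2$. The shortest one defines a separator, and its margin, normalized by $\|F(x)\|\le1+\varepsilon$, is at least $\gamma/2$. So in time $n^2(\gamma^{-1}\log n)^{O(1)}$ we obtain, with high probability, $O(\gamma^{-4}\log n)$ features that separate *all* such labelings of $V$ without error.

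*Maximum variance unfolding.* Given a connected graph with $m$ edges and positive lengths, the problem is to maximize

$$S(F)=\sum_{\{x,y\}}\|F(x)-F(y)\|^2$$

subject to the upper bounds on the edges (Sun et al., 2006). Let $r$ be the largest distance from a fixed point $x_0$. The optimum is at least $r^2$, as $F=\rho(x_0,\cdot)$ shows, and at most $2n^2r^2$.

With probability at least $1-\delta$, an equally weighted sample of $O(\varepsilon^{-2}n\log(n/\delta))$ uniform pairs gives a form $Q$ with $Q(F)=(1\pm\varepsilon)S(F)$ for all $F$ at once. This is spectral sparsification of the complete graph (Spielman and Srivastava, 2011). Run Theorem 1 with the single lower bound $Q/\lambda\ge1$, for $\lambda$ on a grid of ratio $1+\varepsilon$ covering $[r^2/2,3n^2r^2]$. In time $\tilde O(m)$ we obtain a mapping that obeys all the upper bounds and attains a $1-O(\varepsilon)$ fraction of the optimum.

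*Data of low intrinsic dimension.* Suppose $\Delta$ is a metric of doubling dimension $k\ge1$. For $b\ge4$, the well-separated pair decomposition of Har-Peled and Mendel (2006) gives a list of $nb^{O(k)}$ pairs, in expected time $2^{O(k)}n\log n+nb^{O(k)}$. Every $x\ne y$ has a listed pair $p,q$ with $\Delta(x,p),\Delta(y,q)\le\Delta(x,y)/b$.

If $F$ has distortion at most $c$ on this list, induction on $\Delta(x,y)$ shows that $F$ is $c'$-Lipschitz on all pairs, where $c'=c(b+2)/(b-2)$. The triangle inequality then gives

$$\|F(x)-F(y)\|\ge(1-2/b-2c'/b)\,\Delta(x,y).$$

Every metric has $c^*=O(\log n)$ (Bourgain, 1985), so we may take $b=O(\varepsilon^{-1}\log n)$. After rescaling, Corollary 1 gives distortion $(1+O(\varepsilon))c^*$ on *all* pairs with high probability. The expected time and number of evaluations are $n(\varepsilon^{-1}\log n)^{O(k)}$.

## 6. On the necessity of $n/\tau$ evaluations

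Without an assumption such as low intrinsic dimension, the number of evaluations in Corollary 1 and Theorem 2 is nearly optimal. We show this with a block kernel of the kind used by Cesa-Bianchi, Mansour and Shamir (2015) and by Fernandez, Woodruff and Yasuda (2019).

Give each point an independent uniform color from $\{1,\dots,k\}$. Let $K(x,y)=1$ if the colors agree and $K(x,y)=0$ otherwise. This is a legal kernel. For any finite distortion, a mapping is correct on a pair only if it identifies the two points exactly when their colors agree.

**Theorem 3.** *Let $1000\le k\le(n-1)/200$. Suppose an algorithm makes at most $nk/400$ evaluations of this random kernel and outputs a mapping $F$. Then with probability at least $3/4$, $F$ is incorrect on at least a $1/(8k)$ fraction of the pairs.*

**Proof.** We may assume that the algorithm is deterministic and never queries the diagonal. We help it by revealing the color of a point as soon as that point takes part in a query with answer 1, or in $k/2$ queries.

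Condition on the transcript and on all colors except that of an unrevealed point $x$. The color of $x$ is then uniform over at least $k/2$ values. Hence, given the transcript, any pair with an unrevealed endpoint is monochromatic with probability at most $2/k$.

With $q\le nk/400$ queries, at most $4q/k$ points are revealed for being queried often. In expectation, at most $4q/k$ are revealed by answers equal to 1. The expected number of revealed points is therefore at most $n/50$.

By Chebyshev's inequality, a given point shares its color with fewer than $(n-1)/(2k)$ others with probability at most $1/50$. By Markov's inequality, with probability at least $0.92$, at least $n/2$ points are unrevealed and share their color with at least $(n-1)/(2k)$ others. Write $P=\binom n2$. In this event, at least $P/(4k)$ monochromatic pairs have an unrevealed endpoint.

The events that different pairs are monochromatic are pairwise independent. So with probability at least $0.99$ there are at most $2P/k$ monochromatic pairs in total.

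Let $C$ be the set of pairs identified by $F$. If $|C|\le3P/k$, let $Y$ count the monochromatic pairs in $C$ with an unrevealed endpoint. Otherwise let $Y=0$. Since the transcript determines $C$, we have $\mathbb EY\le6P/k^2$. Thus $Y\le P/(8k)$ with probability at least $1-48/k>0.95$.

With probability at least $3/4$, all three events hold. If $|C|>3P/k$, then $F$ wrongly identifies at least $P/k$ pairs. Otherwise it wrongly separates at least $P/(4k)-P/(8k)=P/(8k)$ pairs. □

Take $k=\min\{\lfloor1/(9\tau)\rfloor,\lfloor(n-1)/200\rfloor\}$. For large $n$ and $\tau\le1/9000$, Theorem 3 shows that $\Omega(n\min\{n,1/\tau\})$ evaluations are needed to be correct on all but a $\tau$ fraction of the pairs. In particular, being correct on all pairs requires $\Omega(n^2)$ evaluations.

## 7. Conclusions and open problems

Any feasible system of Euclidean distance bounds can be solved to relative accuracy $\varepsilon$, in logarithmic dimension, in time nearly linear in its size. For fixed $\varepsilon$, this determines up to polylogarithmic factors the worst-case cost of turning a black-box kernel or metric on $n$ points into features of near-optimal distortion.

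The powers of $\log m$ and $1/\varepsilon$ in our analysis are far too large for practical use. It would be valuable to replace the two nested multiplicative-weights loops by a single method in the variables of Lemma 4.

Our mapping is also defined only on the points supplied, whereas that of Balcan et al. applies to new examples. The main question we leave open is whether, for an arbitrary black-box metric, one can efficiently compute features for new examples that have near-optimal distortion on most pairs drawn from the data distribution.
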